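# A counting proof of the asymptotic normality of non-crossing non-parametric quantile estimates

Claude

*Autonomous unpublished manuscript*

**Summary.** Dette and Volgushev obtained non-crossing conditional quantile curves by rearranging a Nadaraya–Watson or local linear estimate of the conditional distribution function, and they showed that the result is asymptotically normal. We give a short and elementary proof of their theorem. The rearrangement counts the grid points at which the initial estimate lies below a given level. By Chebyshev's inequality, almost all these points behave as they would under a vertical shift of the true distribution function. We work in the original setting: independent observations with a smooth density, a fixed point at which the design and conditional densities are positive, a regression bandwidth of order $n^{-1/5}$ and a second bandwidth of smaller order. The number of grid points must grow faster than $n^{2/5}$, and order $n^{2/5}$ is shown to be insufficient. Neither a lower bound on the second bandwidth nor smoothness of its kernel is needed.

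*Keywords*: Bahadur representation; Conditional quantile; Local linear estimate; Monotone rearrangement; Nadaraya–Watson estimate

## 1. Introduction

Regression quantiles (Koenker and Bassett, 1978) describe how the whole distribution of a response depends on a predictor. Curves that are estimated separately for different probabilities may cross, and remedies have been suggested by He (1997), Yu and Jones (1998) and Hall *et al.* (1999), among others. Dette and Volgushev (2008) applied the smoothed rearrangement of Dette *et al.* (2006) to a kernel estimate of the conditional distribution function. Their main result, theorem 1 of that paper, gives the asymptotic normal distribution of the resulting quantile estimate.

Two features make this result harder than its analogue for sample quantiles. The initial estimate need not be monotone, so the quantile estimate depends on its values on the whole real line. Moreover, the rearrangement averages over a window of levels that is much wider than the estimation error. The original proof handles this by a second-order expansion of the integrated smoothing kernel, which leads to fourth moments and to a lower bound on the width of the window.

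The aim of this note is to replace that expansion by a count. We call a grid point bad if the error of the initial estimate at that point differs too much from its error at the true quantile. One mean bound and one variance bound show that bad points are rare, and the remaining points can be counted explicitly. Both types of weights are covered at once, and the only external limit theorem that we use is the Berry–Esseen form of the central limit theorem. Section 2 describes the estimate and the idea, Section 3 states the theorem and Section 4 compares the argument with earlier ones. The complete proof is in Appendix A.

The closest antecedent is the proof by Ghosh (1971) of the weak Bahadur representation of a sample quantile, from which we take the use of a variance bound for increments. For rearrangements, the nearest results are those of Chernozhukov *et al.* (2010), Volgushev *et al.* (2013), Volgushev and Dette (2013), Anevski and Fougères (2019) and Volgushev (2020). None of them is used in the proof.

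## 2. The quantile estimate as a smoothed count

Let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be independent with common density $f_{(X,Y)}$, let $f_X$ be the density of $X_1$ and put

$$h(x,y)=\int_{-\infty}^y f_{(X,Y)}(x,v)\,\mathrm dv,\qquad F_x(y)=F(y|x)=\frac{h(x,y)}{f_X(x)}.$$

We fix $x$ and $p\in(0,1)$ and write $q=F_x^{-1}(p)$. For a kernel $K_r$ and a bandwidth $h_r$ let $U_i=(X_i-x)/h_r$ and $s_l=(nh_r)^{-1}\sum_i K_r(U_i)U_i^l$. The initial estimate is

$$\hat F_x(y)=\sum_{i=1}^n w_i\,I(Y_i\le y),\qquad w_i=\frac{K_r(U_i)(1-\theta U_i)}{nh_r(s_0-\theta s_1)}. \tag{2.1}$$

The choice $\theta=0$ gives the Nadaraya–Watson weights and $\theta=s_1/s_2$ gives the local linear weights. In both cases $\sum_i w_i=1$, but individual weights may be negative.

Let $G$ be a strictly increasing distribution function and let $g_j=G^{-1}(j/N)$ for $j=1,\ldots,N$, where $g_N=\infty$ and $F_x(\infty)=\hat F_x(\infty)=1$. For a symmetric density $K_d$ and a bandwidth $h_d$, the estimate of Dette and Volgushev (2008) is

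$$\hat F_{x,G}^{-1}(p)=G^{-1}\{\hat H_x^{-1}(p)\},\qquad \hat H_x^{-1}(p)=\frac1{Nh_d}\sum_{j=1}^N\int_{-\infty}^pK_d\left\{\frac{\hat F_x(g_j)-u}{h_d}\right\}\mathrm du. \tag{2.2}$$

A change of variable shows that $\hat H_x^{-1}(p)$ is an average of counts (compare their remark 1):

$$\hat H_x^{-1}(p)=\int \hat Q(p+h_dv)\,K_d(v)\,\mathrm dv,\qquad \hat Q(t)=\frac1N\#\{j:\hat F_x(g_j)\le t\}. \tag{2.3}$$

For the true distribution function the count is explicit. Put $Q=G\circ F_x^{-1}$. If $F_x$ is continuous and strictly increasing near $q$, then for all $t$ in a fixed neighbourhood of $p$

$$\#\{j:F_x(g_j)\le t\}=\#\{j:j/N\le Q(t)\}=\lfloor NQ(t)\rfloor. \tag{2.4}$$

The idea of the proof is to write

$$\hat F_x(y)=F_x(y)+Z+R(y),\qquad Z=\hat F_x(q)-p. \tag{2.5}$$

If $R$ vanished, $\hat Q(t)$ would equal $Q(t-Z)$ up to rounding, and the theorem would reduce to the central limit theorem for $Z$. Now $R(y)$ is the error in estimating the probability of the interval between $q$ and $y$. Near $q$ it is small because this interval is rarely hit. Far from $q$ it only has to be small compared with $|F_x(y)-p|$. Neither property is needed at all grid points simultaneously, because each exception changes $\hat Q(t)$ by at most $1/N$.

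## 3. Asymptotic results

We write $\partial_1$ for differentiation with respect to the predictor and $\mu_2=\frac12\int u^2K_r(u)\,\mathrm du$. The kernel $K_r$ is continuous and symmetric, vanishes outside $[-1,1]$ and integrates to 1. It may take negative values. For the local linear weights we require $\mu_2\ne0$, which holds for every non-negative kernel. The kernel $K_d$ is any symmetric probability density on $[-1,1]$. Finally, for some $c>0$,

$$nh_r^5\to c,\qquad h_d=o(h_r),\qquad N/\sqrt{nh_r}\to\infty. \tag{3.1}$$

**Theorem 1.** In addition to the conditions above, let $f_{(X,Y)}$, $F_x$ and $G$ be twice continuously differentiable, with $F_x'(q)>0$ and $G'(q)>0$. Let $f_X$ be positive and twice differentiable at $x$. Suppose that, for some $\varepsilon>0$, the derivative $\partial_1^2h(z,y)$ exists and is bounded on $\{|z-x|<\varepsilon,\ y\in\mathbb R\}$. Then, for both types of weights,

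$$\hat F_{x,G}^{-1}(p)=q-\frac{\hat F_x(q)-p}{F_x'(q)}+o_p(h_r^2) \tag{3.2}$$

and

$$\sqrt{nh_r}\left\{\hat F_{x,G}^{-1}(p)-q+\frac{\beta h_r^2}{F_x'(q)}\right\}\xrightarrow{\mathcal D}\mathcal N\left\{0,\ \frac{p(1-p)\int K_r^2(u)\,\mathrm du}{f_X(x)\,F_x'(q)^2}\right\}, \tag{3.3}$$

where

(a) $\beta=\mu_2\{\partial_1^2h(x,q)-pf_X''(x)\}/f_X(x)$ for the Nadaraya–Watson weights and

(b) $\beta=\mu_2\,\partial_1^2F(q|x)$ for the local linear weights.

*Remark 1.* Statement (3.3) is the conclusion of theorem 1 of Dette and Volgushev (2008), parts (a) and (b). We have made explicit the conditions on $f_X$ at $x$, which their formulae presuppose, and the condition $\mu_2\neq0$, without which the local linear design matrix is asymptotically singular. The following assumptions of theirs are not needed:

- the condition $h_r^4/h_d^3\to0$;
- the differentiability of $K_d$;
- the Lipschitz continuity of $\partial_1^2h$ in $y$;
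- the integrability of $f_X''$ and $\partial_1f_{(X,Y)}$.

*Remark 2.* Dette and Volgushev (2008) wrote $N=O(n)$ and gave their proof for $N=n$. Condition (3.1) covers $N$ of order $n$ and, more generally, every $N$ with $N/n^{2/5}\to\infty$. An upper bound on $N$ alone cannot suffice. We show in Appendix A.4 that, under their other assumptions, $N/\sqrt{nh_r}\to\kappa\in(0,\infty)$ moves the mean of the limit in expression (3.3) to $-1/\{2\kappa G'(q)\}$.

*Remark 3.* The bandwidth $h_d$ may be arbitrarily small. The proof also applies unchanged to the unsmoothed estimate $G^{-1}\{\hat Q(p)\}$, which corresponds to $h_d=0$ in equation (2.3).

## 4. Other arguments for rearranged estimates

We indicate what the earlier approaches require and which of their ingredients appear here.

(a) Dette and Volgushev (2008) split $\hat H_x^{-1}(p)-Q(p)$ into deterministic, linear and quadratic terms. The first is handled by lemma 2.1 of Dette *et al.* (2006). The second requires the covariance function of the initial estimate and its double average against $K_d$. The third is bounded through fourth moments, and this is where $h_r^4/h_d^3\to0$ enters. None of these calculations occurs below. We never differentiate $K_d$, and the central limit theorem is applied only at the point $q$.

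(b) Chernozhukov *et al.* (2010) combined the Hadamard differentiability of the rearrangement with a functional central limit theorem. Anevski and Fougères (2019) used weak convergence of a localized process and a truncation argument. Volgushev *et al.* (2013) and Volgushev (2020) derived uniform linearizations of the smoothed and unsmoothed maps respectively. These results give information that a pointwise theorem does not, and they treat the initial estimate as a random function. We share with this literature the use of the order-preserving property of the rearrangement. However, we bound no supremum of $\hat F_x-F_x$ or of its increments, so tightness and maximal inequalities are unnecessary.

(c) Volgushev and Dette (2013) used the factorization (2.1) of the local linear weights. They observed that, for suitable non-negative kernels, all weights are non-negative with probability tending to 1, so that rearranging amounts to inverting. Their limit theory concerns an undersmoothed estimate without the second bandwidth and uses the functional delta method. The reduction to an inverse is not available when $K_r$ changes sign.

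(d) Ghosh (1971) needed only the variance of one increment of the empirical distribution function, because monotonicity turns an event about a quantile into an event about a single point. Here the initial estimate need not be monotone, and equation (2.3) involves a continuum of levels. Counting bad points deals with both difficulties, since the set of bad points does not depend on the level. To our knowledge this step has not been used before for the present theorem.

## Appendix A: Proofs

We write $F=F_x$ and $\hat F=\hat F_x$. A star denotes conditioning on $X_1,\ldots,X_n$, and $C$ is a generic constant. Recall that $(nh_r)^{-1/2}$ has the exact order $h_r^2$. We shall prove that

$$\sqrt{nh_r}\,(Z-\beta h_r^2)\xrightarrow{\mathcal D}\mathcal N(0,\sigma^2),\qquad \sigma^2=\frac{p(1-p)\int K_r^2}{f_X(x)}, \tag{A.1}$$

$$\hat H_x^{-1}(p)=Q(p)-Q'(p)Z+o_p(h_r^2). \tag{A.2}$$

These two statements imply theorem 1. Indeed $Z=O_p(h_r^2)$, $Q(p)=G(q)$ and $Q'(p)=G'(q)/F'(q)$. Applying $G^{-1}$ to equation (A.2) therefore gives equation (3.2), and expression (3.3) follows from result (A.1).

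### A.1. The initial estimate at the quantile

This step is the standard calculation for a kernel regression estimate (see Fan and Gijbels (1996)), which we include for completeness. If $\phi$ is bounded and vanishes outside $[-1,1]$, its mean and variance give

$$\frac1{nh_r}\sum_i\phi(U_i)=f_X(x)\int\phi(u)\,\mathrm du+h_rf_X'(x)\int u\,\phi(u)\,\mathrm du+O_p(h_r^2).$$

Hence $s_0$, $s_1/h_r$ and $s_2$ converge in probability to $f_X(x)$, $2\mu_2f_X'(x)$ and $2\mu_2f_X(x)$ respectively. For both types of weights it follows that $\theta=o_p(1)$ and that $w_i=\{1+o_p(1)\}K_r(U_i)/\{nh_rf_X(x)\}$ uniformly in $i$. Thus $\max_i|w_i|=O_p\{(nh_r)^{-1}\}$ and, in probability,

$$\sum_i|w_i|\to\int|K_r|,\qquad nh_r\sum_iw_i^2\to\frac{\int K_r^2}{f_X(x)},\qquad \sum_iw_iU_i^2\to2\mu_2. \tag{A.3}$$

Moreover $\sum_iw_iU_i=(s_1-\theta s_2)/(s_0-\theta s_1)$. This equals $2\mu_2h_rf_X'(x)/f_X(x)+o_p(h_r)$ in case (a) and 0 in case (b).

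The function $m(z)=F(q|z)=h(z,q)/f_X(z)$ is twice differentiable at $x$, and $m(x)=p$. By Taylor's formula,

$$E^*Z=h_rm'(x)\sum_iw_iU_i+\tfrac12h_r^2m''(x)\sum_iw_iU_i^2+o_p(h_r^2)=\beta h_r^2+o_p(h_r^2),$$

where in case (a) we have used $m''f_X+2m'f_X'=(mf_X)''-mf_X''$.

Given the predictors, $Z-E^*Z$ is a sum of independent centred variables that are bounded by $M=\max_i|w_i|$. Its variance $\sigma_n^2=\sum_iw_i^2m(X_i)\{1-m(X_i)\}$ satisfies $nh_r\sigma_n^2\to\sigma^2$ in probability. By the Berry–Esseen inequality (Feller (1971), section XVI.5), the conditional distribution function of $(Z-E^*Z)/\sigma_n$ is uniformly within $6M/\sigma_n=o_p(1)$ of the standard normal one. Taking expectations and using Slutsky's lemma proves result (A.1).

### A.2. Mean and variance of the remainder

Let $D(y|z)=F(y|z)-F(q|z)$ and $d(y)=|D(y|x)|=|F(y)-p|$. For all $y\le\infty$ and all $z$ near $x$,

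$$|D(y|z)-D(y|x)|\le C|z-x|\,d(y). \tag{A.4}$$

To see this, choose a compact interval $J$ with $q$ in its interior on which the conditional density $f(v|x)=f_{(X,Y)}(x,v)/f_X(x)$ is positive. On $J$ smoothness gives $|f(v|z)-f(v|x)|\le C|z-x|f(v|x)$. Integration from $q$ to $y$ yields inequality (A.4) for $y\in J$.

Outside $J$ the function $d$ is bounded away from 0, so it suffices that $|F(y|z)-F(y|x)|\le C|z-x|$ uniformly in $y$. This holds because $h$ and $\partial_1^2h$ are bounded for $z$ near $x$, uniformly in $y$, and by Taylor's formula so is $\partial_1h$.

Now $R(y)=\sum_iw_i\{\xi_i-D(y|x)\}$ with $\xi_i=I(Y_i\le y)-I(Y_i\le q)$. Here $E^*\xi_i=D(y|X_i)$ and $E^*\xi_i^2=|D(y|X_i)|$, and only indices with $|X_i-x|\le h_r$ contribute. By expression (A.3), the event

$$\Omega_n=\Big\{\sum_i|w_i|\le C,\ \sum_iw_i^2\le Ch_r^4\Big\}$$

has probability tending to 1 for a suitable $C$. On this event, inequality (A.4) gives for large $n$ and all $y$

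$$|E^*R(y)|\le Ch_r\,d(y),\qquad \operatorname{var}^*R(y)\le Ch_r^4\,d(y). \tag{A.5}$$

### A.3. Counting the bad points

Since $h_d=o(h_r)$, we can choose a sequence $\lambda$ with $h_d+h_r^2=o(\lambda)$ and $\lambda=o(h_r)$. Put $\eta=(h_r^3\lambda)^{1/2}$, so that $h_r\lambda=o(\eta)$ and $\eta=o(h_r^2)$. Write $d_j=d(g_j)$ and define the tolerance

$$\tau_j=\begin{cases}\eta&\text{if } d_j\le\lambda,\\ d_j/2&\text{if } d_j>\lambda.\end{cases}$$

Call $j$ *bad* if $|R(g_j)|>\tau_j$, and let $B$ be the fraction of bad indices.

*Bad points are rare.* On $\Omega_n$ and for large $n$, the first bound in expression (A.5) gives $|E^*R(g_j)|\le\tau_j/2$ for all $j$. By the second bound and Chebyshev's inequality,

$$P^*(j\text{ is bad})\le\frac{Ch_r^4d_j}{\tau_j^2}\le\begin{cases}Ch_r&\text{if } d_j\le\lambda,\\ Ch_r^4/\lambda&\text{if } d_j>\lambda.\end{cases}$$

The function $Q$ is twice continuously differentiable near $p$, so by equation (2.4) the first case applies to at most $CN\lambda+1$ indices. Hence, on $\Omega_n$,

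$$E^*B\le C(\lambda h_r+h_r/N+h_r^4/\lambda)=o(h_r^2), \tag{A.6}$$

and Markov's inequality gives $B=o_p(h_r^2)$.

*The other points follow the shifted curve.* With probability tending to 1 we have $|Z|+h_d+\eta<\lambda/2$. On this event, if $j$ is not bad and $|t-p|\le h_d$, then

$$F(g_j)\le t-Z-\eta\ \Longrightarrow\ \hat F(g_j)\le t\ \Longrightarrow\ F(g_j)\le t-Z+\eta.$$

For $d_j\le\lambda$ this is immediate from equation (2.5). For $d_j>\lambda$ we have $|R(g_j)|+|Z|+|t-p|+\eta<d_j$. All three inequalities are then true if $F(g_j)<p$, and all three are false if $F(g_j)>p$.

Counting by means of equation (2.4), we obtain simultaneously for all $|t-p|\le h_d$

$$\frac{\lfloor NQ(t-Z-\eta)\rfloor}N-B\ \le\ \hat Q(t)\ \le\ \frac{\lfloor NQ(t-Z+\eta)\rfloor}N+B. \tag{A.7}$$

Each of $B$, $\eta$, $1/N$, $h_d^2$ and $Z^2$ is $o_p(h_r^2)$. Taylor's formula for $Q$ therefore gives, uniformly in $|v|\le1$,

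$$\hat Q(p+h_dv)=Q(p)+Q'(p)(h_dv-Z)+o_p(h_r^2).$$

Insert this in equation (2.3). The term $h_dv$ integrates to 0 by the symmetry of $K_d$, which proves equation (A.2) and hence theorem 1. ∎

### A.4. The claim in remark 2

This section is not needed for theorem 1. Suppose that $N/\sqrt{nh_r}\to\kappa\in(0,\infty)$, that $K_d$ is continuously differentiable and that $h_r^4/h_d^3\to0$. Then $Nh_d\to\infty$, and expressions (A.6) and (A.7) remain valid.

Write $\lfloor u\rfloor=u-\frac12-\psi(u)$. The periodic function $\psi$ has a bounded primitive, and $Q'>0$ near $p$. One integration by parts therefore gives, uniformly for $a$ near $p$,

$$\int\psi\{NQ(a+h_dv)\}K_d(v)\,\mathrm dv=O\{(Nh_d)^{-1}\}=o(1).$$

Integrating inequality (A.7) against $K_d$ now yields equation (A.2) with the additional term $-1/(2N)$. Equation (3.2) thus acquires the term $-1/\{2NG'(q)\}$, and the limit in expression (3.3) has mean $-1/\{2\kappa G'(q)\}$. ∎
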